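# Partly Coupled Smooth Dynamics Cannot Guarantee Hyperbolic Convergence to Nash Equilibrium Unless Information Is Hierarchical

Claude

*Autonomous unpublished manuscript*

A player who adjusts his strategy often knows something about the payoffs of the others, though seldom everything. Sergiu Hart and Andreu Mas-Colell (2003) settled the extreme case in which he knows nothing about them. They exhibited a game on whose neighborhoods no "uncoupled" dynamic can make the unique Nash equilibrium a hyperbolic attractor. Later work has mostly kept uncoupledness and changed the kind of dynamic (see Section VI).

Here we keep the kind of dynamic and ask: How much must the players know? We study finite games with a unique and regular equilibrium. The dynamics are $C^1$ differential equations in the mixed strategies, with no auxiliary state. Convergence is meant in the sense of Hart and Mas-Colell, which includes a stable Jacobian at the equilibrium. Each player knows the payoff functions of a prescribed set of players.

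Our answer is that their impossibility theorem holds *exactly* when there is a cycle of players, each ignorant of the payoff function of the next. Uncoupledness removes all $n(n-1)$ items of knowledge among $n$ players; removing two can be enough. The impossibility persists even if an observer who knows the whole game announces a finite message of any length before play, provided that the message is a Borel function of the game.

We go further in three ways. First, if a single dynamic is to work for all these games with no announcement, the average player must know all but $1+\sqrt{3n}$ of the payoff functions. Second, for almost every such game we determine which information permits convergence on a neighborhood of it. Third, near a game with a completely mixed equilibrium, uncoupled dynamics with uniform smoothness bounds need $\log_2(1/\varepsilon)+O(1)$ announced bits to approach, at a fixed small rate, a rest point within $\varepsilon$ of equilibrium, and that many bits suffice.

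## I. The Model

There are $n\ge2$ players. Player $i$ has a finite action set $S^i$, containing at least the two actions $0$ and $1$. A game $\Gamma=(u^1,\dots,u^n)$ is a point of a Euclidean space, and "almost every" refers to Lebesgue measure. The state space is $X=\prod_i\Delta(S^i)$.

Given an equilibrium $\bar x$, choose a reference action $r^i$ in the support of each $\bar x^i$. Use as coordinates on $X$ the probabilities $x^i_a$ with $a\neq r^i$; player $i$ *owns* the coordinate $(i,a)$. Write $x=(y,z)$, where $y\in\mathbb R^I$ collects the coordinates that are positive at $\bar x$ and $z$ collects the rest. A player is *active* if he owns a coordinate of $y$, that is, if he mixes at $\bar x$. For $\alpha=(i,a)\in I$ put

$$h_\alpha(y;\Gamma)=u^i(a,x^{-i})-u^i(r^i,x^{-i}),\qquad x=(y,0).$$

This function involves only $u^i$, and it does not depend on the coordinates owned by $i$. The matrix $M=\partial h/\partial y$ at $\bar x$ therefore has zero diagonal blocks, one for each active player.

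The equilibrium is **regular** if every unused action is strictly inferior and $M$ is nonsingular (cf. John C. Harsanyi, 1973). Let $\mathcal U^*$ be the set of games that have a single equilibrium $\bar x(\Gamma)$, and in which it is regular. This set is open, the supports are locally constant on it, and $\bar x(\Gamma)$ is real-analytic.[1]

An **information structure** $K$ assigns to each player $i$ a set of players $K^i$ containing $i$. We say that $i$ *knows* $j$ if $j\in K^i$, and is *ignorant of* $j$ otherwise. A **cycle of ignorance** is a cyclic list of two or more distinct players, each ignorant of the next. If there is none, $K$ is **hierarchical**; equivalently, the players can be ordered so that each knows all his predecessors.

Let $\mathcal U$ be a family of games, each with a single equilibrium. A **$K$-dynamic with advice** for $\mathcal U$ is a system

$$\dot x^i=F^i\big(x;\,(u^j)_{j\in K^i},\,m(\Gamma)\big),\qquad i=1,\dots,n,\tag{1}$$

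where the *advice* $m:\mathcal U\to\mathbb N$ is a Borel function. For each game the field $F(\cdot\,;\Gamma)$ is $C^1$ (up to and across the boundary) and leaves $X$ forward invariant. Nothing is assumed about how $F^i$ depends on payoffs.

The advice may, for example, report the supports of the equilibrium together with all payoffs to any finite precision. If $m$ is constant, the dynamic is *without advice*. The uncoupled dynamics of Hart and Mas-Colell are those with $K^i=\{i\}$ and no advice.

A matrix is *stable* if all its eigenvalues have negative real parts. As in their paper, $F$ is **Nash-convergent** for $\mathcal U$ if, in every $\Gamma\in\mathcal U$, the equilibrium is a rest point, it attracts all solutions, and the Jacobian $J$ of $F$ there is stable.

**THEOREM 1:** *(i) If $K$ has a cycle of ignorance, there is a game $\Gamma_0\in\mathcal U^*$ such that no $K$-dynamic, even with advice, is Nash-convergent for a family containing a neighborhood of $\Gamma_0$.*

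*(ii) If $K$ is hierarchical, every game in $\mathcal U^*$ has a neighborhood for which some $K$-dynamic without advice is Nash-convergent. Moreover, some $K$-dynamic with advice is Nash-convergent for all of $\mathcal U^*$.*

The advice in the last sentence cannot in general be dropped, because there is a second obstruction that needs no cycle.

**THEOREM 2:** *Suppose that two players are both ignorant of the same four players. Then there is a compact set $\mathcal C\subset\mathcal U^*$ such that no $K$-dynamic without advice is Nash-convergent for a family containing a neighborhood of $\mathcal C$.*

*Consequently, if some $K$-dynamic without advice is Nash-convergent for $\mathcal U^*$, then on average a player is ignorant of at most $1+\sqrt{3n}$ players.*

Next we go game by game. Call $\Gamma\in\mathcal U^*$ **unlinked** if its equilibrium is not pure and no active player knows another active player. The unlinked games form an open set. Convergence is *exponential* if $|x(t)-\bar x|\le Ce^{-\gamma t}$ for some $C,\gamma>0$.

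**THEOREM 3:** *(i) No $K$-dynamic, even with advice, is Nash-convergent for a family containing a neighborhood of an unlinked game.*

*Moreover, let $F$ be any $K$-dynamic with advice on an open set of unlinked games, with $F(x;\Gamma)$ Borel in $\Gamma$ for each $x$. Then, in almost every game of that set and from almost every initial state, the solution does not converge exponentially to the equilibrium.*

*(ii) Almost every game in $\mathcal U^*$ that is not unlinked has a neighborhood for which some $K$-dynamic without advice is Nash-convergent.*

Finally, we allow the rest point to miss the equilibrium. In fixed coordinates, call a dynamic *normalized* if, in every game, $F$ and its Jacobian are 1-Lipschitz in $x$ (in the Euclidean and operator norms). For $\varepsilon,\gamma>0$, call it *$(\varepsilon,\gamma)$-stable* in $\Gamma$ if it has a rest point within $\varepsilon$ of $\bar x(\Gamma)$ at which all eigenvalues have real part at most $-\gamma$.

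**THEOREM 4:** *Let $\Gamma_0\in\mathcal U^*$ have a completely mixed equilibrium, and let $K^i=\{i\}$ for all $i$. Consider normalized dynamics whose advice takes at most $R$ values.*

*(i) For each neighborhood of $\Gamma_0$ there is $c>0$ such that $(\varepsilon,\gamma)$-stability in all its games requires $R\ge c\gamma^2/\varepsilon$.*

*(ii) There are a neighborhood of $\Gamma_0$ and constants $\gamma,C>0$ such that, for every $\varepsilon\in(0,1)$, some dynamic with $R\le C/\varepsilon$ is $(\varepsilon,\gamma)$-stable in all its games, with the rest point attracting all solutions.*

---

[1] The equilibria of nearby games are close to $\bar x$. Hence they have $z=0$ and solve $h=0$, and the implicit function theorem applies.

## II. An Example with a Cycle of Ignorance

We first find what ignorance implies for the Jacobian. Call an $I\times I$ matrix $A$ **admissible** if $A_{\alpha\beta}=0$ whenever the owner of $\alpha$ is ignorant of the owner of $\beta$. Let $J_y$ be the block of $J$ whose rows and columns belong to $y$.

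For an action $b$ of player $j$, let $\Gamma+te_{jb}$ be the game obtained by paying $j$ a *bonus* $t$ whenever he plays $b$. Fix a dynamic (1). A game $\Gamma\in\mathcal U$ is **typical** if its equilibrium is a rest point and, for each $(j,b)$, there are nonzero numbers $t_k\to0$ such that the games $\Gamma+t_ke_{jb}$ belong to $\mathcal U$, receive the same advice as $\Gamma$, and have their equilibria as rest points.

**LEMMA 5:** *If $\Gamma\in\mathcal U^*$ is typical, then $J_y=AM$ for an admissible $A$, and every eigenvalue of $J_y$ is an eigenvalue of $J$.*

PROOF:
Put $A=J_yM^{-1}$. Let $\beta=(j,b)\in I$, with unit vector $\mathbf 1_\beta$. The bonus adds $t\mathbf 1_\beta$ to $h$, so it moves the equilibrium to

$$\big(\bar y-tM^{-1}\mathbf 1_\beta+o(t),\,0\big).$$

A player $i$ who is ignorant of $j$ uses the same function $F^i$ in $\Gamma$ and in all the games $\Gamma+t_ke_{jb}$. This function vanishes at all their equilibria. Dividing by $t_k$ and passing to the limit gives $A_{\alpha\beta}=0$ for every $\alpha$ owned by $i$.

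By invariance of $X$, the $z$-components of $F$ are nonnegative at the points $(y,0)$ near $\bar x$. They vanish at $\bar x$, so their derivatives with respect to $y$ vanish there. Thus $J$ is block triangular. □

**LEMMA 6:** *Let $L$ be an affine space of games that is closed under adding bonuses. Let $B\subset L\cap\mathcal U$ be a Borel set of games whose equilibria are rest points. Then almost every game in $B$, for Lebesgue measure on $L$, is typical.*

PROOF:
Splitting $B$ into countably many Borel pieces, we may assume that it is bounded and that the advice is constant on it. Fix $(j,b)$. As $t\to0$, the indicator of $B-te_{jb}$ converges in $L^1$ to the indicator of $B$. It therefore converges almost everywhere along some sequence of nonzero $t_k\to0$. So for almost every $\Gamma\in B$ we have $\Gamma+t_ke_{jb}\in B$ for all large $k$. □

Our examples all have the following form. Choose a set $P$ of players. For each $i\in P$ choose a function $g_i$ of the variables $(\xi_j)_{j\in P\setminus\{i\}}$, affine in each variable. Every player receives $0$ from action $0$. A player $i\in P$ receives $g_i$ from action $1$, evaluated at $\xi_j=1$ if $j$ plays $1$ and at $\xi_j=-1$ otherwise. All remaining actions of all players pay $-1$, and are thus strictly dominated.

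With $\xi_j=2x^j_1-1$, the equilibria correspond to the points $\xi\in[-1,1]^P$ such that

$$g_i(\xi)>0\Rightarrow\xi_i=1,\qquad g_i(\xi)<0\Rightarrow\xi_i=-1.\tag{2}$$

At an interior solution, with reference actions $0$, we have $M=2\,\partial g/\partial\xi$.

PROOF OF THEOREM 1(i):
Label the players on the cycle $1,\dots,k$, so that $i$ is ignorant of $i+1$ (modulo $k$). Define $\Gamma_0$ by

$$g_1=-\xi_k,\qquad g_{i+1}=\xi_i\quad(1\le i<k).$$

If some $\xi_i\neq0$, following (2) once around the cycle reverses its sign. Hence $\xi=0$ is the only equilibrium. The nonzero entries of $M$ are $M_{i+1,i}=\pm2$, so $\Gamma_0\in\mathcal U^*$.

Let $L$ consist of $\Gamma_0$ plus all linear combinations of bonuses. Bonuses add only constants to $h$, so the games of $L$ near $\Gamma_0$ have the same $M$. If a dynamic were Nash-convergent for them, Lemma 6 would make one of them typical. In that game, by Lemma 5,

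$$\operatorname{trace}J_y=\sum_iA_{i,i+1}M_{i+1,i}=0,$$

since $A_{i,i+1}=0$. So $J$ is not stable, a contradiction. □

PROOF OF THEOREM 3(i):
In an unlinked game every admissible $A$ is block diagonal. The diagonal blocks of $M$ vanish, so $AM$ has trace zero. As $I\ne\emptyset$, Lemma 5 shows that $J$ is not stable in any typical unlinked game. Lemma 6, with $L$ the space of all games, gives the first claim.

For the second claim, $F$ is continuous in $x$ and Borel in $\Gamma$, hence jointly Borel. So $B=\{\Gamma:F(\bar x(\Gamma);\Gamma)=0\}$ is Borel. By Lemma 6, in almost every game the equilibrium either is not a rest point or has a Jacobian that is not stable. Lemma 9 in the Appendix completes the proof. □

## III. An Example with Two Ignorant Players

We now prove Theorem 2. Let players 1 and 2 be ignorant of players 3, 4, 5 and 6. The latter may know everything, and then no cycle passes through them. The obstruction will come from the sign of a determinant.

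Let $(p,q)$ range over the half circle $p^2+q^2=1/16$, $q\ge0$. With $P=\{1,\dots,6\}$, define two arcs of games:

| | $\Gamma^-(p,q)$, for $p\le0$ | $\Gamma^+(p,q)$, for $p\ge0$ |
|---|---|---|
| $g_1$ | $\xi_2\xi_5-\xi_3\xi_6$ | $\xi_2\xi_5-\xi_3\xi_6$ |
| $g_2$ | $\xi_1$ | $\xi_1$ |
| $g_3$ | $\xi_4$ | $\xi_4+2\xi_2$ |
| $g_4$ | $\xi_2/2-\xi_3$ | $\xi_3+2\xi_2$ |
| $g_5$ | $\xi_6-q$ | $\xi_6-q-\xi_3\xi_4/2$ |
| $g_6$ | $p-\xi_5$ | $p-\xi_5$ |

Their union is the compact set $\mathcal C$. Only the payoffs of players 3 to 6 vary over it.

*Each of these games has the single equilibrium $\xi=(0,0,0,0,p,q)$.* All the $g_i$ vanish there, so it is an equilibrium. For uniqueness we use a fact about matching pennies. Suppose that, at a solution of (2), $g_i$ has the sign of $\xi_j-b$ and $g_j$ has the sign of $a-\xi_i$, where $|a|,|b|<1$. Then $(\xi_i,\xi_j)=(a,b)$. Indeed, $\xi_i>a$ would force $\xi_j=-1$ and then $\xi_i=-1$. The case $\xi_i<a$ is symmetric. So $i$ mixes, and $g_i=0$.

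In $\Gamma^-$ this fact gives $(\xi_5,\xi_6)=(p,q)$ and $(\xi_3,\xi_4)=(\xi_2/2,0)$. Then $g_1=(p-q/2)\xi_2$ with $p-q/2<0$. A third application, with $(i,j)=(2,1)$, gives $\xi_1=\xi_2=0$.

In $\Gamma^+$ it gives $\xi_5=p$ and $\xi_6=q+\xi_3\xi_4/2$. If $\xi_3>\xi_4$, then (2) implies $g_3\ge0\ge g_4$, whereas $g_4-g_3=\xi_3-\xi_4>0$. By symmetry, $\xi_3=\xi_4$; call the common value $\tau$. Thus

$$g_1=p\xi_2-\tau(q+\tau^2/2).$$

Suppose that $\tau\ne0$. If $|\tau|=1$, the second term has absolute value at least $1/2$, and the first at most $1/4$. If $|\tau|<1$, then $g_3=0$, so $\xi_2=-\tau/2$. In both cases $g_1$ has the sign of $-\tau$, and hence $\xi_1=\xi_2=-\operatorname{sign}\tau$. But then $g_3=\tau-2\operatorname{sign}\tau$ also has the sign of $-\tau$, which contradicts $\xi_3=\tau$. Therefore $\tau=0$. Now $g_3=0$ gives $\xi_2=0$, and $g_2=0$ gives $\xi_1=0$.

*The equilibrium is regular.* In both arcs the first two rows of $M$ form the matrix

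$$M'=2\begin{bmatrix}0&p&-q&0&0&0\\1&0&0&0&0&0\end{bmatrix}.$$

If $Mw=0$, then $w_1=w_5=w_6=0$ and $pw_2=qw_3$. In $\Gamma^-$ we also have $w_4=0$ and $w_3=w_2/2$, so $(p-q/2)w_2=0$. In $\Gamma^+$ we have $w_3=w_4=-2w_2$, so $(p+2q)w_2=0$. In both cases $w=0$. Hence $\mathcal C\subset\mathcal U^*$.

Now let $F$, without advice, be Nash-convergent on a neighborhood of $\mathcal C$. Every game of $\mathcal C$ is then typical. By Lemma 5, $J_y$ is stable and its first two rows equal $A'M'$ for a $2\times2$ matrix $A'$.

Players 1 and 2 use the same $C^1$ functions $F^1,F^2$ throughout $\mathcal C$. These two rows are therefore a continuous function of $(p,q)$ on the whole half circle, including the point $p=0$ where the game jumps. Since $M'$ is continuous and has rank 2, $A'$ is continuous too. Since $J_y$ is nonsingular, $\det A'$ never vanishes. So $\det A'$ has constant sign.

At the two endpoints, $q=0$ and $p=\pm1/4$. There $J_y$ is block triangular, with upper left block

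$$2A'\begin{bmatrix}0&p\\1&0\end{bmatrix}.$$

This block must be stable, so its determinant $-4p\det A'$ is positive. Thus $\det A'$ has opposite signs at the two endpoints, a contradiction.

For the last assertion of the theorem, let $d_j$ be the number of players ignorant of $j$, and let $d$ be the mean of the $d_j$. This is also the mean number of players of whom a player is ignorant. If any two players are jointly ignorant of at most three, then

$$\sum_jd_j(d_j-1)\le3n(n-1).$$

By convexity $d(d-1)\le3(n-1)$, so $d\le1+\sqrt{3n}$. □

## IV. Convergent Dynamics

We turn to the converses. The first lemma passes from a stable Jacobian to global convergence. Let $x_0=(y_0,0)$ be the equilibrium of $\Gamma_0\in\mathcal U^*$.

**LEMMA 7:** *Let $\Phi(y;\lambda)\in\mathbb R^I$ be smooth in $y$ and in a finite-dimensional parameter $\lambda$. Assume that $\Phi(y_0;\lambda_0)=0$ and that $\partial\Phi/\partial y$ is stable there. Let $y(\lambda)$ be the branch of zeros through $y_0$. Then there is a smooth $\chi:X\to[0,1]$ such that, for all $\lambda$ near $\lambda_0$, the field*

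$$F(x;\lambda)=(1-\chi(x))\,(x_0-x)+\chi(x)\,\big(\Phi(y;\lambda),-z\big)\tag{3}$$

*leaves $X$ invariant, and $x(\lambda)=(y(\lambda),0)$ is a rest point with a stable Jacobian that attracts all solutions.*

PROOF:
By Lyapunov's theorem and continuity, there are an inner product on $\mathbb R^I$ and numbers $\rho>0$ and $\kappa\in(0,1/2]$ such that

$$\langle v,(\partial\Phi/\partial y)v\rangle\le-\kappa|v|^2\quad\text{for all }v,$$

whenever $|y-y_0|\le2\rho$ and $\lambda$ is near $\lambda_0$. Extend the inner product to $(y,z)$ as an orthogonal sum with the standard one in $z$. Shrink $\rho$ so that, within distance $2\rho$ of $x_0$, the only constraints of $X$ that can bind are $z\ge0$.

Let $\chi=1$ within distance $\rho$ of $x_0$, and $\chi=0$ beyond distance $2\rho$. Each of the two fields in (3) lies in the tangent cone of $X$ wherever its weight is positive. Hence $X$ is invariant.

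Take $\lambda$ so close to $\lambda_0$ that $|x(\lambda)-x_0|\le\rho/3$, and put $w=x-x(\lambda)$. Where $\chi>0$, integration along the segment from $y(\lambda)$ to $y$ gives $\langle w,(\Phi,-z)\rangle\le-\kappa|w|^2$. Where $\chi<1$ we have $|w|\ge2\rho/3$, so

$$\langle w,x_0-x\rangle\le-|w|^2+|w|\rho/3\le-|w|^2/2.$$

Hence $d|w|^2/dt\le-2\kappa|w|^2$ on all of $X$. The Jacobian at $x(\lambda)$ is block diagonal, with blocks $\partial\Phi/\partial y$ and $-\mathrm{Id}$. □

Suppose that $AM(\Gamma_0)$ is stable for an admissible $A$. Take $\lambda=\Gamma$ and $\Phi=Ah(y;\Gamma)$, so that $x(\lambda)=\bar x(\Gamma)$. By admissibility, each player's part of (3) involves only payoff functions that he knows. Together with Lemma 5, this proves the following criterion.

> *A game $\Gamma_0\in\mathcal U^*$ has a neighborhood for which some $K$-dynamic without advice is Nash-convergent if and only if $AM(\Gamma_0)$ is stable for some admissible $A$.*

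For a pure equilibrium the condition is vacuous.

**LEMMA 8:** *For every nonsingular real matrix $M$ there is a real lower triangular $A$ such that $AM$ is stable.*

PROOF:
By the Bruhat decomposition, $M=T_1\Pi T_2$, where $T_1,T_2$ are invertible lower triangular matrices and $\Pi$ is a permutation matrix. If $T$ is lower triangular, so is $A=T_2^{-1}TT_1^{-1}$, and $AM$ is similar to $T\Pi$.

Write $(\Pi w)_r=w_{\pi(r)}$. We choose $T$ separately on each cycle of $\pi$, with no entries joining different cycles. Consider a cycle of length $\ell$ whose largest index is $k$. For $r\neq k$ on it, let row $r$ of $T$ be that of the identity. Row $k$ may have arbitrary entries on the cycle.

The system $\dot w=T\Pi w$ then reads $\dot w_r=w_{\pi(r)}$ for $r\ne k$, while $\dot w_k$ is an arbitrary linear combination of the variables on the cycle. These variables are $w_{\pi(k)}$ and its first $\ell-1$ derivatives, the last of which is $w_k$. The block is thus an arbitrary companion matrix, and we give it the single eigenvalue $-1$. □

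PROOF OF THEOREM 1(ii):
Order the players so that each knows his predecessors, and order the coordinates accordingly. Every lower triangular matrix is now admissible, so Lemma 8 and the criterion give the first claim.

Countably many of the resulting open neighborhoods cover $\mathcal U^*$. Let the advice be the index of the first one that contains $\Gamma$, and let the players use the dynamic built for that neighborhood. This advice is Borel. □

PROOF OF THEOREM 3(ii):
Pure equilibria are covered by the criterion. Otherwise some active player $i$ knows another active player $j$. If these are the only active players, list the coordinates of $j$ first and apply Lemma 8.

Suppose that there are at least three active players. Order them with $j$ first and $i$ second. List the coordinates in rounds: in round $c$, each player who has at least $c$ coordinates contributes his $c$th. Let $M_k$ be the leading $k\times k$ submatrix of $M$. We show in the Appendix that, in almost every game, $\det M_k\neq0$ for all $k\ge2$.

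By Lemma 8 there is a lower triangular $A_2$ with $A_2M_2$ stable. Its one off-diagonal entry is allowed because $i$ knows $j$. Given a stable $A_{k-1}M_{k-1}$, put $A_k=\operatorname{diag}(A_{k-1},a)$.

At $a=0$ the matrix $A_kM_k$ has $k-1$ eigenvalues with negative real parts and a simple eigenvalue $0$. For small $a\neq0$ the former keep negative real parts, and the latter stays real. Since

$$\det(A_kM_k)=a\det A_{k-1}\det M_k,$$

one of the two signs of $a$ makes this last eigenvalue negative. Induction yields an admissible $A$ with $AM$ stable. □

## V. Approximate Equilibria

In this section the equilibrium is completely mixed, so $x=y$. Put $D=|I|$.

PROOF OF THEOREM 4(i):
Normalization gives $\gamma\le1$. If $\varepsilon>\gamma/2$, the claim holds with $c=1/2$, because $R\ge1$. So assume that $\varepsilon\le\gamma/2$.

For $y$ in a sufficiently small cube around $y_0$, of side $\ell\le1$, the game

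$$\Gamma(y)=\Gamma_0-\sum_{\alpha\in I}h_\alpha(y;\Gamma_0)\,e_\alpha$$

lies in the given neighborhood and has the single equilibrium $y$. A player's payoff function in $\Gamma(y)$ does not depend on his own coordinates of $y$.

At the rest point near $y$, the Jacobian has trace at most $-D\gamma$, so some diagonal entry is at most $-\gamma$. By normalization, for the corresponding $\alpha$ we have

$$|F_\alpha|\le\varepsilon,\qquad\partial F_\alpha/\partial y_\alpha\le-\gamma/2$$

at the point $y$ in the game $\Gamma(y)$. Label $y$ by one such $\alpha$ and by the advice $m(\Gamma(y))$. There are at most $DR$ labels.

Place in the cube a grid of mesh $9\varepsilon/\gamma$, with $Q\ge\ell\gamma/(9\varepsilon)$ points on each side. Take two grid points that have the same label $(\alpha,m)$ and differ only in coordinate $\alpha$, by $s>0$. The owner of $\alpha$ uses the same function $F_\alpha$ in the two games. If $s\le\gamma/4$, its derivative along the segment between the points is at most $-\gamma/4$. This gives $\gamma s/4\le2\varepsilon$, contrary to $s\ge9\varepsilon/\gamma$.

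Hence each line in direction $\alpha$ carries at most $1+4\ell/\gamma\le5/\gamma$ grid points labeled $(\alpha,m)$. Counting all grid points gives $Q^D\le DR(5/\gamma)Q^{D-1}$. Therefore $R\ge\ell\gamma^2/(45D\varepsilon)$. □

PROOF OF THEOREM 4(ii):
Man-Duen Choi et al. (2012) prove that every invertible complex matrix can be multiplied by an invertible complex diagonal matrix so that the product has distinct eigenvalues. The discriminant of the characteristic polynomial of $AM(\Gamma_0)$ is thus a nonzero polynomial in the entries of a diagonal $A$. So a real diagonal $A$ also gives distinct eigenvalues.

The matrix $AM(\Gamma_0)$ then has a real cyclic vector $v$. By single-input pole placement, there is a real vector $v'$ such that $AM(\Gamma_0)+vv'^{\top}$ is stable. Apply Lemma 7 to

$$\Phi(y;\Gamma,\mu)=Ah(y;\Gamma)+(v'\cdot y-\mu)\,v,\qquad\lambda_0=(\Gamma_0,\;v'\cdot y_0).$$

Given $\mu$, this dynamic is uncoupled. Restrict $(\Gamma,\mu)$ to a small compact neighborhood of $\lambda_0$. Multiplying the field by a positive constant normalizes it, and the eigenvalues at the rest point then have real parts below some fixed $-\gamma<0$.

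The rest point is Lipschitz in $\mu$, uniformly in $\Gamma$, and it equals $\bar y(\Gamma)$ when $\mu=v'\cdot\bar y(\Gamma)$. For $\Gamma$ near $\Gamma_0$, let the advice be this number rounded to a multiple of $\delta\varepsilon$, where $\delta$ is a small constant. The advice takes $O(1/\varepsilon)$ values, and the rest point is within $\varepsilon$ of the equilibrium. □

## VI. Discussion

(a) With $K^i=\{i\}$, every game in $\mathcal U^*$ with a nonpure equilibrium is unlinked. This includes the game of James Jordan (1993), so Theorem 3(i) contains the finite-game theorem of Hart and Mas-Colell (2003). The vanishing trace is their idea, and they observe that it extends to other completely mixed equilibria. Our contributions are the exact conditions under partial information, the treatment of advice and of approximate rest points, the almost-everywhere conclusion, and the obstruction of Section III. We do not treat their example with a continuum of strategies.

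(b) Theorems 1 and 3 sort information structures into three classes. If two players are ignorant of each other, the unlinked games form a nonempty open set (take $k=2$ in Section II), and convergence fails near each of them. If in every pair one player knows the other, but a longer cycle of ignorance remains, convergence is possible near almost every game of $\mathcal U^*$, but not near every game. If there is no cycle, it is possible near every game of $\mathcal U^*$.

(c) In the theory of decentralized mechanisms, Steven R. Williams (1985) relates the different smooth message processes that have the same individual equilibrium conditions, and studies their stability. This is the closest precedent for the criterion of Section IV. See also the instability theorem of Jordan (1986).

(d) Several tools are borrowed. Adding one slow coordinate at a time is the method of Michael E. Fisher and A. T. Fuller (1958), which M.-A. Belabbas (2013) applies to matrices with prescribed zeros. Lemma 8 belongs to the study of conjugacy classes in Bruhat cells (see Kei Yuen Chan et al., 2009), and we claim no novelty for it. The count at the end of Section III is that of T. Kővári et al. (1954).

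(e) Memory and randomization offer other ways around the impossibility theorem; see Jeff S. Shamma and Gürdal Arslan (2005), Dean Foster and H. Peyton Young (2006), and Hart and Mas-Colell (2006). Sarah A. Toonsi and Shamma (2023, 2025) show that auxiliary states can locally stabilize any given regular completely mixed equilibrium, while no payoff-based rule in their classes works for all games. Emmanouil-Vasileios Vlatakis-Gkaragkounis and Pucheng Xiong (2026) carry the 2003 theorem over to quantum games. All of these keep the players uncoupled.

(f) Jason Milionis et al. (2022) and Ashkan Soleymani et al. (2026) obtain obstructions from the topology of the equilibrium set; here that set is a point. Stability is also tied to the index of an equilibrium (Stefano Demichelis and Klaus Ritzberger, 2003; Songzi Du, 2026). In Section III it is the index of the subgame of players 1 and 2 that differs at the two endpoints, while the equilibrium of the whole game stays unique. Hart and Yishay Mansour (2010) count the bits that players must exchange to find an equilibrium. Theorem 4 counts instead the bits of one announcement by an informed outsider.

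(g) The requirement that advice be Borel cannot simply be omitted. Assume the continuum hypothesis. Following Sierpiński's classical device, well-order the payoff functions so that each has countably many predecessors, and enumerate each function together with its predecessors. Rank the players by their payoff functions. Announce the ranking and, for each $j$ below $i$, the place of $u^j$ in the enumeration attached to $u^i$. This finite message makes the information hierarchical. Adding the advice of Theorem 1(ii) gives Nash convergence for $\mathcal U^*$, although each player initially knows only his own payoffs.

(h) We have retained smoothness and the requirement of a stable Jacobian, and our results do not exclude convergence that is slower than exponential. We also leave open exactly which hierarchical structures admit a single dynamic without advice for all of $\mathcal U^*$. Theorem 2 shows that they must be nearly complete when $n$ is large.

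## APPENDIX

We supply the two steps deferred in the proof of Theorem 3. The first is a standard consequence of stable manifold theory; we give a direct argument.

**LEMMA 9:** *Let a $C^1$ field leave $X$ invariant, and let $\bar x\in X$. Unless $\bar x$ is a rest point with a stable Jacobian, the initial states whose solutions converge exponentially to $\bar x$ form a null set.*

PROOF:
The limit of a convergent solution is a rest point. So assume that $\bar x$ is a rest point and that $J$ has an eigenvalue with nonnegative real part. Fix $\gamma>0$. Choose $\beta\in(0,\gamma)$ so that $H=J+\beta\,\mathrm{Id}$ has no eigenvalue on the imaginary axis.

Solve Lyapunov's equation separately on the stable and unstable subspaces of $H$. The latter is nontrivial, so we obtain a symmetric $G$ and a vector $v$ such that $GH+H^\top G$ is positive definite and $v^\top Gv>0$. Choose $\rho>0$ so that this definiteness persists when $J$ is replaced by the Jacobian at any point of $X$ within $\rho$ of $\bar x$. It then holds for averages of such Jacobians.

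Let $Z$ be the closed set of initial states with $|x(t)-\bar x|\le\rho e^{-\gamma t}$ for all $t\ge0$. The difference $w$ of two such solutions satisfies $\dot w=\tilde J(t)w$, where $\tilde J(t)$ is an average of the above kind. Hence $e^{2\beta t}w^\top Gw$ is nondecreasing. It tends to $0$, so $w(0)^\top Gw(0)\le0$. Thus $Z$ meets each line parallel to $v$ at most once, and $Z$ is null.

Every solution with $|x(t)-\bar x|\le Ce^{-\gamma t}$ is in $Z$ at some integer time. The time maps of the flow are restrictions of $C^1$ diffeomorphisms, so the preimages of $Z$ are null. Take the union over integer times and rational $\gamma$. □

It remains to prove the claim about $\det M_k$ in Section IV. Recall that at least three players are active and that the coordinates are listed in rounds.

First, *no player owns more than half of the first $k\ge2$ coordinates.* This is clear for a player who owns only one of them. If he owns $c\ge2$, then rounds $1,\dots,c-1$ are complete, and there are two cases.

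- Some other player has at least $c-1$ coordinates in all. He then owns at least $c-1$ of the first $k$, and a third player owns at least one.
- No other player has that many. Then the first $k$ coordinates include all those of the other players. These number at least $c$, because a nonsingular matrix cannot have a zero diagonal block of more than half its size.

Next, group the first $k$ coordinates by owner, and shift them cyclically by the size of the largest group. As that size is at most $k/2$, every coordinate goes to one with a different owner. The resulting permutation matrix has zero diagonal blocks and determinant $\pm1$. So $\det M_k$ is a nonzero polynomial in the entries of $M$ outside the diagonal blocks.

Finally, these entries can be varied freely. Let $\alpha=(l,a)$ and $\beta=(l',b)$ be in $I$, with $l\neq l'$. Add to $u^l(s)$ the quantity

$$t\,\mathbf 1\{s^l=a\}\,\big(\mathbf 1\{s^{l'}=b\}-\bar x^{l'}_b\big).$$

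For small $t$ this leaves the equilibrium in place, adds $t$ to $M_{\alpha\beta}$, and changes no other entry of $M$.

Therefore, on any open ball in $\mathcal U^*$ with these supports, the analytic function $\Gamma\mapsto\det M_k(\Gamma)$ is not identically zero, and its zero set is null. Countably many balls cover the games under consideration, and the claim follows. □
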